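\documentclass[aps,10pt,reprint,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Sharp Variance and Anti-Concentration for Random Quantum Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hirviniemi, Basheer and Cope proposed a family of random circuits as seeds for generative models, and proved an inverse polynomial lower bound on the variance of its local features. We determine this variance up to a factor $1+n^{-\Omega(1)}$, simultaneously for all $k$-local observables, and show that it is asymptotically the smallest that any diagonal entangling gates can give. For arbitrary diagonal entanglers we also strengthen the variance bound to joint anti-concentration, so that the single-qubit $Z$ features have nearly maximal min-entropy at inverse polynomial resolution. Finally, our upper bound implies that Pauli propagation estimates the features of typical circuits of the family to any inverse polynomial precision in polynomial time.
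\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background and Motivation}

A quantum circuit with randomly chosen angles turns classical randomness into a vector of expectation values, and can therefore serve as a continuous generative model \cite{Romero,Chang}. Two obstacles familiar from variational algorithms apply to such models. Expectation values of expressive circuits tend to concentrate, as they do on a barren plateau \cite{McClean}, and then all samples look alike. On the other hand, the structure that prevents concentration often allows a classical simulation \cite{Cerezo}.

Hirviniemi, Basheer and Cope \cite{HBC} designed a circuit family with both obstacles in mind. It has $O(\log n)$ layers of Gaussian $X$-rotations of constant variance, interleaved with CZ gates placed on Erd\H{o}s--R\'enyi graphs. Their main theorem states that $k$-local observables have variance at least $n^{-O(k)}$, which rules out what they call \emph{mode collapse}. The proof treats single Pauli strings, and allows any entangling gates that are diagonal in the computational basis. They also give heuristic and numerical evidence that Pauli propagation needs superpolynomial time to reach arbitrary inverse polynomial precision, and pose the simulation of these circuits as a challenge.

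This theorem leaves three questions open. First, separate bounds for Pauli strings do not exclude cancellations in a sum of them. Second, there is no upper bound, so we do not know how much variation the entangling gates add. Third, an inverse polynomial variance is compatible with a generator which returns the same output on all but a vanishing fraction of its seeds.

In this paper we answer all three. Theorem \ref{th:variance} gives the optimal lower bound on the variance of every observable, together with a matching upper bound for all local observables in the family of \cite{HBC}. Theorem \ref{th:anti} shows that typical samples are distinguishable, and that the probability of many features being close to prescribed values is exponentially small in their number. Theorem \ref{th:lognormal} identifies the limit law of a single feature, which turns out to be typically much smaller than its standard deviation. The estimate behind the upper bound also answers the simulation challenge for typical circuits (Theorem \ref{th:simulation}).

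The closest earlier work is \cite{HBC}, whose proof refines those of \cite{Zhang,Chang}. For a single Pauli string our lower bound equals the expression obtained in that proof. Gradient bounds for equally weighted sums of Pauli strings and CZ entanglers appear in \cite{Wang}. Tight bounds for general observables are known for uniform angles and Clifford entanglers \cite{Letcher}, and general lower bounds for angles in a shrinking range are given in \cite{Mhiri}. Several of our tools also come from elsewhere. Controlling a signal gate by gate through negative moments is the approach of \cite{FGZ} for Haar random gates, and our Lemma \ref{le:degree} is an elementary relative of the Carbery--Wright inequality \cite{CW}. Orthogonality of Pauli paths is used in \cite{Aharonov,Fontana,Angrisani}, and the description of second moments by a Markov chain on Pauli strings is standard \cite{HL}. Truncation by the number of $X$ and $Y$ factors was proposed as a numerical method in \cite{BC}. The simulation guarantees in \cite{Aharonov,Fontana,Angrisani,Lerch} rely on noise, on invariance under single-qubit rotations, or on small angles, and do not give polynomial time for the present circuits.

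Section \ref{sec:model} describes the circuits and a dephased version of them. Section \ref{sec:collapse} states our results on mode collapse, Section \ref{sec:simulation} draws the consequence for classical simulation, and Section \ref{sec:conclusions} lists open questions. Complete proofs are in the appendices.

\section{Model Structure}\label{sec:model}
\subsection{The Generative Circuit}

We write $R_X(\theta)=e^{-i\theta X/2}$ and $R_Y(\theta)=e^{-i\theta Y/2}$, and $\log$ has base $2$. The circuit acts on $\rho_0=|0^n\rangle\langle 0^n|$ as
\[
U(\gamma)=W D_LR_L\cdots D_1R_1,\qquad R_l=\bigotimes_{j=1}^n R_X(\gamma_{l,j}),\qquad W=\bigotimes_{j=1}^n R_Y(\beta_j)R_X(\alpha_j),
\]
where the \emph{entanglers} $D_l$ are diagonal unitaries. The seed $\gamma$ consists of all the angles $\gamma_{l,j},\alpha_j,\beta_j$, which are independent with law $\mathcal N(0,\tau^2)$, $\tau>0$. We use the moments
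\[
\mu=\E\cos\gamma_{l,j}=e^{-\tau^2/2},\qquad a=\E\cos^2\gamma_{l,j}=\tfrac12(1+e^{-2\tau^2}),\qquad b=\E\sin^2\gamma_{l,j}=1-a.
\]
They satisfy $0<b<\frac12<a<1$ and $\mu^2<a$.

The feature associated with an observable $O$ is $f_O(\gamma)=\Tr(OU(\gamma)\rho_0U(\gamma)^\dagger)$. Expand $O=\sum_Pc_PP$ in Pauli strings, and let $|P|$ be the weight of $P$. We call $O$ \emph{$k$-local} if $c_P=0$ whenever $|P|>k$. Such an observable may have many terms and involve every qubit. We measure its non-constant part by $\|O\|_\circ^2=\sum_{P\ne I}c_P^2$.

\begin{definition}
In the \emph{standard ensemble} of \cite{HBC}, $\tau$ is constant, $1\le L=O(\log n)$, and $D_l$ applies a CZ gate to each edge of a graph $G_l$. The $G_l$ are independent $G(n,\log(n)/n)$ graphs, independent of the seed.
\end{definition}

Unless stated otherwise, $\E$, $\Var$ and $\Pr$ refer to the seed, with the entanglers held fixed.

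\subsection{The Dephased Circuit}

Suppose that every entangler is replaced by complete dephasing in the computational basis. The output is then a product state $\sigma=\bigotimes_j\sigma_j$, where $\sigma_j$ has Bloch vector
\begin{equation}\label{eq:bloch}
\big(\cos\alpha_j\sin\beta_j,\ -\sin\alpha_j,\ \cos\alpha_j\cos\beta_j\big)\prod_{l=1}^L\cos\gamma_{l,j}.
\end{equation}
Put $g_O=\Tr(O\sigma)$. The vector \eqref{eq:bloch} has mean $(0,0,m)$ with $m=\mu^{L+2}$. By symmetry of the angles its coordinates are uncorrelated, and their variances are
\[
v_X=a^{L+1}b,\qquad v_Y=a^Lb,\qquad v_Z=a^{L+2}-m^2.
\]
For a Pauli string $P$, let $\hat P$ be obtained by replacing each factor $Z$ with $Z-mI$. Let $v_P=\prod_jv_{P_j}$, where $v_I=1$. The operators $\hat P$ form a basis, so we can write $O=\sum_P\hat c_P\hat P$. The qubits of $\sigma$ are independent, so the variables $g_{\hat P}$ are orthogonal and
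\begin{equation}\label{eq:V}
\Var[g_O]=V(O):=\sum_{P\neq I}\hat c_P^{\,2}\,v_P.
\end{equation}
We check in Appendix \ref{app:lower} that every $k$-local observable satisfies
\begin{equation}\label{eq:Vlower}
V(O)\ \ge\ \left(\frac{(a-\mu^2)a^{L+1}}{2n+2}\right)^{k}\|O\|_\circ^2 .
\end{equation}
For constant $\tau$ and $L=O(\log n)$ the right-hand side is $n^{-O(k)}\|O\|_\circ^2$.

\section{Sharp Bounds on Mode Collapse}\label{sec:collapse}
\subsection{The Variance of Local Observables}

Our first result is that the explicit quantity $V(O)$ also governs the entangled circuit. The two parts are proved in Appendices \ref{app:lower} and \ref{app:upper}.

\begin{theorem}\label{th:variance}
(i) For all $n,L,\tau$, all diagonal entanglers and every observable $O$,
\[
\Var[f_O]=V(O)+\E\big[(f_O-g_O)^2\big]\ \ge\ V(O).
\]
(ii) Consider the standard ensemble, fix $k$, and let $\vartheta=\log(1/a)/100$. For large $n$, with probability at least $1-n^{-1/10}$ over the graphs,
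\[
V(O)\ \le\ \Var[f_O]\ \le\ (1+n^{-\vartheta})\,V(O)\qquad\text{simultaneously for all $k$-local }O.
\]
\end{theorem}

Together with \eqref{eq:Vlower}, part (i) extends the bound of \cite{HBC} to arbitrary sums of Pauli strings. Equivalently, it bounds the smallest eigenvalue of the covariance matrix of the local Pauli features. Part (ii) determines that matrix up to a relative error $n^{-\vartheta}$ in every direction. In particular, for $L=\lceil\log n\rceil$ a Pauli string of weight $k$ has variance
\[
\Theta(a^{kL})=\Theta\big(n^{-k\log(1/a)}\big).
\]
For the value $\tau^2=1/9$ used in \cite{HBC}, the exponent is about $0.151k$.

To prove the theorem we record, at each entangler, the set of qubits on which the density matrix is off-diagonal. Different records give orthogonal contributions, and the empty record gives $g_O$. In the Heisenberg picture, an off-diagonal factor which passes through a random CZ layer creates about $\log n$ new $Z$ factors. Each of these is damped by the remaining rotations, so the record loses a power of $n$. Only polylogarithmically many short records contribute to a given local Pauli string, and long records are controlled by a drift estimate for the Pauli weight.

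\subsection{From Variance to Typical Samples}

We next bound the probability that features fall close to prescribed values. The proof is in Appendix \ref{app:anti}. It also allows the entanglers to depend on the seed, as happens when data is re-uploaded.

\begin{theorem}\label{th:anti}
Let each $D_l$ be any diagonal unitary, possibly a measurable function of the angles in $R_1,\dots,R_l$. The following hold for all $n$, $L$, $\varepsilon>0$ and real targets $y_i$, with a constant $C$ depending only on $\tau$ and $s$.

(i) Let $0<s<1/2$, and let $O_1,\dots,O_r$ be $k$-local observables on pairwise disjoint sets of qubits, with $\|O_i\|_\circ=1$. Then
\[
\Pr\big[\,|f_{O_i}-y_i|\le\varepsilon\text{ for all }i\le r\,\big]\le\big((nC^{L+1})^k\,\varepsilon^s\big)^r.
\]

(ii) Let $0<s<1$ and let $J$ be a set of qubits. Then
\[
\Pr\big[\,|f_{Z_j}-y_j|\le\varepsilon\text{ for all }j\in J\,\big]\le\big(C^{L+1}\varepsilon^s\big)^{|J|}.
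\]
\end{theorem}

Neither threshold for $s$ can be raised. With trivial entanglers $f_{Y_j}$ is the sine of a Gaussian, and lies within $\varepsilon$ of $1$ with probability of order $\sqrt\varepsilon$. Moreover, any variable in $[-1,1]$ lies in some interval of length $2\varepsilon$ with probability $\Omega(\varepsilon)$.

\begin{corollary}\label{cor:entropy}
Let $\tau$ be constant, $n\ge2$ and $L=O(\log n)$, and let $\gamma,\gamma'$ be independent seeds. For all $A>0$ and $0<\eta<1$ there is a constant $B$ such that the following hold with $\varepsilon=n^{-B}$.

(i) Each $k$-local $O$ with $\|O\|_\circ=1$ satisfies $|f_O(\gamma)-f_O(\gamma')|>\varepsilon^{k}$ with probability at least $1-n^{-A}$.

(ii) Rounded to multiples of $\varepsilon$, the vector $(f_{Z_1},\dots,f_{Z_n})$ has min-entropy at least $(1-\eta)\,n\log(1/\varepsilon)$.

(iii) With probability at least $1-n^{-n}$, we have $|f_{Z_j}(\gamma)-f_{Z_j}(\gamma')|>\varepsilon$ for at least $(1-\eta)n$ qubits $j$.
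\end{corollary}

Here the min-entropy is $-\log$ of the largest probability of an outcome. No vector in $[-1,1]^n$ can have more than $n\log(1/\varepsilon)+O(n)$ bits at this resolution. Theorem \ref{th:anti}(ii) and a union bound also show that, with high probability, all qubits are at inverse polynomial distance from the maximally mixed state. This is the property which \cite{HBC} establishes on average in order to attach a trainable circuit.

In the standard ensemble we can say how large a feature typically is. Let $\lambda$ and $\varsigma^2$ be the mean and variance of $\ln|\cos\gamma_{l,j}|$. The next result is proved at the end of Appendix \ref{app:upper}.

\begin{theorem}\label{th:lognormal}
Consider the standard ensemble and fix $k\ge1$. For large $n$, with probability at least $1-n^{-1/10}$ over the graphs, every Pauli string $P$ of weight $k$ satisfies $\E|f_P/g_P-1|^{1/4}\le n^{-\Omega(1)}$. Along any sequence of such graphs and strings with $n,L\to\infty$,
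\[
\frac{\ln|f_P|-kL\lambda}{\sqrt{kL}}\longrightarrow\mathcal N(0,\varsigma^2)\qquad\text{in distribution}.
\]
\end{theorem}

Jensen's inequality gives $\lambda<\frac12\ln a$, so $f_P/\sqrt{\Var[f_P]}\to0$ in probability. The variance of these circuits is thus carried by a vanishing fraction of the seeds, which is why Theorem \ref{th:anti} needs an argument beyond second moments.

\section{Classical Simulation}\label{sec:simulation}

The two parts of Theorem \ref{th:variance} give $\E[(f_O-g_O)^2]\le n^{-\vartheta}\Var[f_O]$ for every $k$-local $O$. The product state \eqref{eq:bloch} is therefore already a classical surrogate with vanishing relative error. Keeping more terms of the same expansion gives any desired precision, as we prove in Appendix \ref{app:simulation}.

\begin{theorem}\label{th:simulation}
Let $\tau$ be constant and $L\le\poly(n)$, and let the CZ layers be given by independent $G(n,d/n)$ graphs with $\log n\le d\le n/2$. There is a deterministic classical algorithm with the following property for every Pauli string $P$, of any weight, and all $\varepsilon,\delta\in(0,1)$. Given the graphs and the seed, it uses $\poly(n,1/\varepsilon,1/\delta)$ arithmetic operations, and its output is within $\varepsilon$ of $f_P$ with probability at least $1-\delta$ over the graphs and the seed.

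In the standard ensemble, suppose that $|P|=O(1)$ and $\varepsilon,\delta\ge1/\poly(n)$. Then the output can be computed with $\polylog(n)$ operations from adjacency lists, whenever all degrees are at most $4\log n$. The same accuracy guarantee holds for Pauli propagation which discards all paths with more than a constant number of sine factors.
\end{theorem}

The degree condition holds with high probability by Lemma \ref{le:graphs}. The last assertion shows that the logarithmic sine cutoff anticipated in \cite{HBC} is not needed asymptotically. A reduced state on $O(\log n)$ qubits has polynomially many Pauli coefficients, so the theorem also supplies the input to the shallow trainable circuit considered there.

This is an average-case result. The failure probability refers to the random circuit, and the running time depends polynomially on $1/\delta$, whereas the benchmark in \cite{HBC} asks for $\log(1/\delta)$. Our constants are also poor for small $\tau$. In particular, the theorem does not conflict with the numerical results of \cite{HBC} for $n\le25$.

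\section{Conclusions and further directions}\label{sec:conclusions}

Gaussian circuits of logarithmic depth with diagonal entanglers avoid mode collapse in a strong sense. Their local features have an inverse polynomially large covariance in every direction, and their single-qubit $Z$ features have nearly maximal min-entropy. For Erd\H{o}s--R\'enyi CZ layers, however, the local variance comes asymptotically from a product state, and the corrections to that state can be computed efficiently.

Our upper bound uses a fresh random graph in each layer, while the lower bounds hold for all diagonal entanglers. Repeated graphs and weak controlled phases are therefore natural candidates for seeds which stay diverse and are harder to simulate. It is also open whether Corollary \ref{cor:entropy} extends to deep circuits with $\tau^2=\Theta(\log n/L)$. Theorem \ref{th:variance}(i) covers that regime, but the factor $C^{L}$ in Theorem \ref{th:anti} is too large there.

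\appendix
\counterwithin{theorem}{section}
\counterwithin{lemma}{section}

\section{Lower Bound of the Variance}\label{app:lower}

In this appendix we set up an orthogonal expansion of the features, and prove Theorem \ref{th:variance}(i) and \eqref{eq:Vlower}.

We identify sets of qubits with vectors in $\mathbb F_2^n$, so that $+$ is the symmetric difference. Every Pauli string is a phase times $X^xZ^z$, and we call $x$ and $z$ its $X$-part and $Z$-part. Let $\Pi_x$ be the projection onto the span of the strings with $X$-part $x$. It keeps the matrix entries $\langle u|\cdot|u'\rangle$ with $u+u'=x$. It is therefore a tensor product of single-qubit maps, and it commutes with conjugation by diagonal unitaries.

A \emph{history} is a sequence $\bx=(x_1,\dots,x_L)$ of sets of qubits. We put $x_0=0$ and $|\bx|=\sum_l|x_l|$, and define
\[
\rho_0^\bx=\rho_0,\qquad \rho_l^\bx=D_l\,\Pi_{x_l}\big(R_l\rho_{l-1}^\bx R_l^\dagger\big)D_l^\dagger,\qquad f_O^\bx=\Tr\big(OW\rho_L^\bx W^\dagger\big).
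\]
These numbers are real, and $f_O=\sum_\bx f_O^\bx$. Since $\Pi_0$ is complete dephasing, the zero history gives $f_O^0=g_O$.

\begin{lemma}\label{le:orth}
If $\bx\ne\bx'$, then $\E[f_O^\bx f_O^{\bx'}]=0$. If $\bx\neq0$, then $\E[f_O^\bx]=0$.
\end{lemma}

\begin{proof}
Conjugation by $R_X(\theta)$ fixes $I$ and $X$, and maps $Y\mapsto Y\cos\theta+Z\sin\theta$ and $Z\mapsto Z\cos\theta-Y\sin\theta$. The terms which change the $X$-part are exactly those with a sine. The operator $\rho_{l-1}^\bx$ lies in the range of $\Pi_{x_{l-1}}$. Hence $f_O^\bx$ is odd in $\gamma_{l,j}$ if $j\in x_l+x_{l-1}$, and even otherwise. The differences $x_l+x_{l-1}$ determine $\bx$. In both claims the integrand is therefore odd in some angle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:variance}(i)]
By Lemma \ref{le:orth}, the difference $f_O-g_O=\sum_{\bx\ne0}f_O^\bx$ has mean zero and is orthogonal to $g_O$. Thus $\Var[f_O]=\Var[g_O]+\E[(f_O-g_O)^2]$, and \eqref{eq:V} finishes the proof.
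\end{proof}

\begin{proof}[Proof of \eqref{eq:Vlower}]
We have $a-\mu^2=\frac12(1-e^{-\tau^2})^2\le b$ and $m^2\le a^{L+1}\mu^2$. Each of $v_X,v_Y,v_Z$ is therefore at least $(a-\mu^2)a^{L+1}$, and
\begin{equation}\label{eq:vP}
v_P\ge\big((a-\mu^2)a^{L+1}\big)^{|P|}.
\end{equation}
If $O$ is $k$-local, then $\hat c_P=0$ for $|P|>k$. On the strings of weight between $1$ and $k$ we have $c=M\hat c$. Here $M_{QP}=(-m)^{|P|-|Q|}$ if $Q$ is obtained from $P$ by deleting a possibly empty set of $Z$ factors, and $M_{QP}=0$ otherwise. The absolute column sums of $M$ are at most $2^k$, and the absolute row sums are at most $(n+1)^k$. The squared operator norm is at most the product of these two bounds. Hence $\|O\|_\circ^2\le(2n+2)^k\sum_{P\ne I}\hat c_P^{\,2}$, and the claim follows from \eqref{eq:V} and \eqref{eq:vP}.
\end{proof}

\section{Upper Bound of the Variance}\label{app:upper}

Here we prove Theorems \ref{th:variance}(ii) and \ref{th:lognormal}. Throughout, $D_l$ is the CZ layer of a graph $G_l$, with adjacency matrix $A_l$ over $\mathbb F_2$ and neighbourhoods $N_l(j)$.

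\subsection{The Contribution of One History}

Let $e_l(x)$ be the number of edges of $G_l$ inside $x$. Then $D_l|u\rangle=(-1)^{e_l(u)}|u\rangle$ and $e_l(u+x)\equiv e_l(u)+e_l(x)+u\cdot A_lx \pmod 2$. It follows that
\begin{equation}\label{eq:cz}
D_lFD_l^\dagger=(-1)^{e_l(x)}FZ^{A_lx}\qquad\text{for every $F$ in the range of }\Pi_x.
\end{equation}
This gives two descriptions of a history, one in each picture.

\begin{lemma}\label{le:product}
We have $W\rho_L^\bx W^\dagger=(-1)^{\sum_le_l(x_l)}\bigotimes_j\chi_j$, where the $2\times2$ matrix $\chi_j$ depends on the seed only through the angles of qubit $j$. If $j$ lies outside $T(\bx)=\bigcup_l(x_l\cup A_lx_l)$, then $\chi_j=\sigma_j$.
\end{lemma}

\begin{proof}
The state $\rho_0$ is a tensor product. The rotations and projections act qubit by qubit, and by \eqref{eq:cz} so does each entangler, up to the stated sign. A qubit outside $T(\bx)$ is only rotated and dephased.
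\end{proof}

For a Pauli string $Q$ with $Z$-part $z$, put $h_Q^\bx=\Tr(Q\rho_L^\bx)$ and
\begin{equation}\label{eq:z}
z_l=z+\sum_{i=l}^LA_ix_i .
\end{equation}
Call $\bx$ \emph{admissible} for $Q$ if $x_L$ is the $X$-part of $Q$ and $x_l+x_{l-1}\subseteq z_l$ for $1\le l\le L$.

\begin{lemma}\label{le:path}
If $\bx$ is not admissible for $Q$, then $h_Q^\bx=0$. If it is admissible, then
\[
h_Q^\bx=\pm\prod_{l=1}^L\ \prod_{j\in x_l+x_{l-1}}\sin\gamma_{l,j}\prod_{j\in z_l\setminus(x_l+x_{l-1})}\cos\gamma_{l,j}.
\]
\end{lemma}

\begin{proof}
Propagate $Q$ backwards. The projection $\Pi_{x_L}$ removes it unless its $X$-part is $x_L$. By \eqref{eq:cz}, the entangler $D_l$ changes the parts $(x_l,z_{l+1})$ into $(x_l,z_l)$, up to a sign. The rotation of qubit $j$ acts nontrivially exactly when $j\in z_l$. It then contributes either a cosine, or a sine together with a flip of the $j$th bit of the $X$-part. The projection $\Pi_{x_{l-1}}$ selects the term in which the flipped set is $x_l+x_{l-1}$. For $l=1$ this selection is made by $\rho_0$, in which a Pauli string has expectation $1$ if its $X$-part is zero, and $0$ otherwise.
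\end{proof}

In particular $f_I^\bx=0$ for $\bx\ne0$. The final rotations $W_j=R_Y(\beta)R_X(\alpha)$ act on one qubit as
\begin{equation}\label{eq:W}
\begin{aligned}
W_j^\dagger XW_j&=X\cos\beta+Y\sin\beta\sin\alpha+Z\sin\beta\cos\alpha,\\
W_j^\dagger YW_j&=Y\cos\alpha-Z\sin\alpha,\\
W_j^\dagger ZW_j&=-X\sin\beta+Y\cos\beta\sin\alpha+Z\cos\beta\cos\alpha .
\end{aligned}
\end{equation}
Within each line the coefficients are orthogonal random variables, and their squares sum to one. Thus $W^\dagger PW=\sum_Q\omega_QQ$, where $Q$ ranges over the strings with the same support as $P$, and
\begin{equation}\label{eq:mix}
f_P^\bx=\sum_Q\omega_Qh_Q^\bx,\qquad \E\big[(f_P^\bx)^2\big]=\sum_Q\E[\omega_Q^2]\,\E\big[(h_Q^\bx)^2\big],\qquad\sum_Q\omega_Q^2=1.
\end{equation}

\subsection{Long Histories}

We write $\E_G$ for the average over the graphs. The following estimate holds at any depth and for any Pauli weight.

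\begin{theorem}\label{th:tail}
Let the $G_l$ be independent $G(n,d/n)$ graphs with $0<d\le n/2$. For every Pauli string $P$ and every $K\ge1$,
\[
\E_G\sum_{|\bx|\ge K}\E\big[(f_P^\bx)^2\big]\le e^{-bdK/6}+(L+1)e^{-bn/12}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:mix} it suffices to prove the bound for $h_Q^\bx$, with $Q$ a fixed string. Consider the following Markov chain, started at the parts $(x_L,z_{L+1})$ of $Q$. In step $l=L,\dots,1$, draw $G_l$ and set $z_l=z_{l+1}+A_lx_l$. Then set $x_{l-1}=x_l+\xi_l$, where $\xi_l$ contains each element of $z_l$ independently with probability $b$. In this chain $x_0$ need not be zero. For the rest of the proof, probabilities and expectations refer to the chain. By Lemma \ref{le:path}, the quantity to be bounded equals $\Pr[\,|\bx|\ge K,\ x_0=0\,]$.

Let $w_l=|x_l\cup z_{l+1}|$ be the weight before step $l$. Since $\xi_l\subseteq z_l$, we have $w_{l-1}=|x_l\cup z_l|$. Condition on everything except $\xi_1$, which fixes $\bx$ and $w_0$. The event $x_0=0$ requires $\xi_1=x_1\subseteq z_1$, in which case $w_0=|z_1|$. Since $b\le a$, this event has conditional probability at most $a^{w_0}$. Hence
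\begin{equation}\label{eq:end}
\Pr[\,|\bx|\ge K,\ x_0=0\,]\le\E\big[a^{w_0}\mathbf 1_{|\bx|\ge K}\big].
\end{equation}

Now condition on the past $\mathcal F_l$ before step $l$. The bits $(A_lx_l)_j$ with $j\notin x_l$ depend on disjoint sets of edges, so they are independent. Each equals one with probability
\[
q=\tfrac12\big(1-(1-2d/n)^{|x_l|}\big),\qquad\text{where}\qquad \tfrac13\min\{d|x_l|/n,1\}\le q\le\tfrac12 .
\]
The lower bound follows from $1-e^{-2t}\ge(1-e^{-2})\min\{t,1\}$ for $t\ge0$. Treating separately the qubits in $x_l$, those in $z_{l+1}\setminus x_l$ and the rest, we obtain
\[
\E[a^{w_{l-1}}\mid\mathcal F_l]=a^{|x_l|}(a+qb)^{w_l-|x_l|}(1-qb)^{n-w_l}.
\]
If $w_l\le n/6$, we use $a\ge1/2$ to bound this by $a^{w_l}e^{-qb(n-3w_l)}\le a^{w_l}e^{-qbn/2}$. If $w_l>n/6$, it is at most $(1-b/2)^{w_l}\le e^{-bn/12}$. With $\phi(x)=\frac b6\min\{d|x|,n\}$, both cases give
\begin{equation}\label{eq:drift}
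\E[a^{w_{l-1}}\mid\mathcal F_l]\le e^{-\phi(x_l)}a^{w_l}+e^{-bn/12}.
\end{equation}

Put $\Lambda=\frac b6\min\{dK,n\}$ and
\[
\Xi_l=a^{w_l}\min\Big\{1,\ \exp\Big(\sum_{i>l}\phi(x_i)-\Lambda\Big)\Big\}.
\]
The minimum in $\Xi_{l-1}$ is determined by $\mathcal F_l$. It is at most $1$, and at most $e^{\phi(x_l)}$ times the minimum in $\Xi_l$. So \eqref{eq:drift} yields $\E[\Xi_{l-1}\mid\mathcal F_l]\le\Xi_l+e^{-bn/12}$, and therefore $\E[\Xi_0]\le e^{-\Lambda}+Le^{-bn/12}$. If $|\bx|\ge K$, then $\sum_{i\ge1}\phi(x_i)\ge\Lambda$ and $\Xi_0=a^{w_0}$. Thus $\E[\Xi_0]$ bounds the right-hand side of \eqref{eq:end}. Finally, $e^{-\Lambda}\le e^{-bdK/6}+e^{-bn/12}$.
\end{proof}

\subsection{Short Histories}

For the rest of this appendix we work in the standard ensemble, with $d=\log n$.

\begin{lemma}\label{le:graphs}
With probability $1-O(Ln^{-0.15})$, all neighbourhoods satisfy $d/20\le|N_l(j)|\le4d$, and $|N_l(i)\cap N_{l'}(j)|\le2$ whenever $(l,i)\ne(l',j)$.
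\end{lemma}

\begin{proof}
A degree $N$ is binomial with parameters $n-1$ and $d/n$. Markov's inequality applied to $20^{-N}$ and to $4^N$ gives
\[
\Pr[N\le d/20]\le20^{d/20}e^{-0.95(d-1)}\le3e^{-0.8d}\le3n^{-1.15},\qquad\Pr[N\ge4d]\le4^{-4d}e^{3d}\le n^{-2}.
\]
There are $nL$ degrees. Three common elements of two neighbourhoods require six distinct edge variables to equal one. The last property therefore fails with probability at most $(nL)^2n^3(d/n)^6=L^2d^6/n$.
\end{proof}

\begin{lemma}\label{le:short}
Fix $k$ and $K$, and let $S$ be a set of qubits with $1\le|S|\le k$.

(i) If all degrees are at most $4d$, then at most $(1+L(k+4dK))^K=\polylog(n)$ histories with $|\bx|<K$ are admissible for some string with support $S$.

(ii) Suppose that the conclusions of Lemma \ref{le:graphs} hold and $n$ is large. Let $\bx$ be admissible for a string with support $S$, with $1\le|\bx|<K$, and let $\ell=\max\{l:x_l\ne0\}$. Then $z_l=S$ for $\ell<l\le L$, and $|z_l|\ge d/40$ for $l\le\ell$.
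\end{lemma}

\begin{proof}
(i) List the pairs $(l,j)$ with $j\in x_l$ in order of decreasing $l$. Given such a pair, let $l'\ge l$ be maximal with $j\in x_{l'}$. If $l'=L$, then $j\in S$. Otherwise $j\in x_{l'+1}+x_{l'}\subseteq z_{l'+1}$. By \eqref{eq:z}, $j$ then lies in $S$ or in $N_i(u)$ for some earlier pair $(i,u)$ of the list. Each entry thus has at most $L(k+4dK)$ possible values given the earlier ones, and there are fewer than $K$ entries.

(ii) If $\ell<L$, then $x_L=0$, so the string is $Z^S$ and $z_l=S$ for $l>\ell$. For $l\le\ell$, equation \eqref{eq:z} writes $z_l$ as a subset of $S$ plus between $1$ and $K-1$ neighbourhoods with distinct labels $(i,u)$. Choose one of these. At most $2K+k$ of its elements occur in the other summands. Hence $|z_l|\ge d/20-2K-k\ge d/40$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:variance}(ii) and \ref{th:lognormal}}

Let $B$ be a large constant. There are at most $(3n+1)^k$ strings of weight at most $k$. By Theorem \ref{th:tail} and Markov's inequality, there is a constant $K$ such that
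\begin{equation}\label{eq:quenched}
\sum_{|P|\le k}\ \sum_{|\bx|\ge K}\E\big[(f_P^\bx)^2\big]\le n^{-B}
\end{equation}
with probability at least $1-1/n$ over the graphs, for large $n$. Fix graphs which satisfy \eqref{eq:quenched} and the conclusions of Lemma \ref{le:graphs}. For large $n$ they have probability at least $1-n^{-1/10}$. Write
\[
f_O-g_O=\Delta_O+\Delta_O',\qquad\Delta_O=\sum_{1\le|\bx|<K}f_O^\bx,\qquad\Delta'_O=\sum_{|\bx|\ge K}f_O^\bx .
\]
The two parts are orthogonal and linear in $O$, and they vanish for $O=I$. All implied constants below are independent of the observable.

\begin{proof}[Proof of Theorem \ref{th:variance}(ii)]
By part (i), we must show that $\E[\Delta_O^2]+\E[(\Delta_O')^2]\le n^{-\vartheta}V(O)$. The Cauchy--Schwarz inequality and \eqref{eq:quenched} give $\E[(\Delta_O')^2]\le n^{-B}\|O\|_\circ^2$. By \eqref{eq:Vlower}, this is at most $V(O)/n$ if $B$ is large enough.

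We first bound $\Delta_O$ on basis elements. For a string $Q$ and a history as in Lemma \ref{le:short}(ii), Lemma \ref{le:path} and $b\le a$ give
\[
\E\big[(h_Q^\bx)^2\big]\le a^{\sum_l|z_l|}\le a^{|Q|L+\ell(d/40-k)}\le a^{|Q|L+d/50}=n^{-2\vartheta}a^{|Q|L}
\]
for large $n$. By Lemma \ref{le:orth}, Lemma \ref{le:short}(i) and \eqref{eq:mix}, it follows that $\E[\Delta_P^2]\le\polylog(n)\,n^{-2\vartheta}a^{|P|L}$ whenever $|P|\le k$. The operator $\hat P$ is a sum of at most $2^k$ terms $(-m)^{|P|-|Q|}Q$, and $m\le a^{L/2}$. The triangle inequality and \eqref{eq:vP} therefore give
\begin{equation}\label{eq:basis}
\E\big[\Delta_{\hat P}^2\big]\le\polylog(n)\,n^{-2\vartheta}\,v_P .
\end{equation}

It remains to control the cross terms. Fix a history with $|\bx|<K$, so that $|T(\bx)|\le K(4d+1)$. By Lemma \ref{le:product},
\[
\E\big[f_{\hat P}^\bx f_{\hat Q}^\bx\big]=\prod_j\E\big[\Tr(\hat P_j\chi_j)\Tr(\hat Q_j\chi_j)\big].
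\]
If $P$ and $Q$ differ at some $j\notin T(\bx)$, the $j$th factor vanishes, because $\chi_j=\sigma_j$ and the centred coordinates of \eqref{eq:bloch} are uncorrelated. Group the strings of weight at most $k$ by their restriction to the complement of $T(\bx)$. Different groups are orthogonal, and each group has at most $(3|T(\bx)|+1)^k=\polylog(n)$ members. Applying Cauchy--Schwarz within each group gives
\[
\E\big[(f_O^\bx)^2\big]\le\polylog(n)\sum_P\hat c_P^{\,2}\,\E\big[(f_{\hat P}^\bx)^2\big].
\]
We sum over $1\le|\bx|<K$ and use Lemma \ref{le:orth} and \eqref{eq:basis}. This yields $\E[\Delta_O^2]\le\polylog(n)\,n^{-2\vartheta}V(O)$. Since $0<\vartheta<1$, the claim follows for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lognormal}]
For any random variables $u$ and $u'$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:ratio}
\E|u/u'|^{1/4}\le\big(\E[u^2]\big)^{1/8}\big(\E|u'|^{-1/2}\big)^{1/2}.
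\end{equation}
Let $C_1\ge1$ be the larger of $\E|\cos\gamma_{l,j}|^{-1/2}$ and $\E|\sin\gamma_{l,j}|^{-1/2}$, which are finite by Lemma \ref{le:angle} below. Up to sign, $g_P$ is a product of at most $k(L+2)$ sines and cosines of distinct angles. By \eqref{eq:quenched} and \eqref{eq:ratio}, $\E|\Delta_P'/g_P|^{1/4}\le n^{-B/8}C_1^{k(L+2)/2}$. This is at most $1/n$ if $B$ is large enough.

Next let $Q$ have the same support as $P$, and let $\bx$ and $\ell$ be as in Lemma \ref{le:short}(ii). In the layers $\ell+2\le l\le L$, the factors of $h_Q^\bx$ are the same cosines as those of $g_P$. Hence $|h_Q^\bx/g_P|\le|u/u'|$, where $u$ is the product of the factors of $h_Q^\bx$ in the layers $l\le\ell$, and $u'$ is the product of the uncancelled factors of $g_P$. We have $\E[u^2]\le a^{\ell d/40}$, and $u'$ has at most $k(\ell+3)\le4k\ell$ factors. By \eqref{eq:ratio},
\[
\E|h_Q^\bx/g_P|^{1/4}\le\big(a^{d/320}C_1^{2k}\big)^\ell\le n^{-\Omega(1)}.
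\]
By \eqref{eq:mix} and Lemma \ref{le:short}(i), $|\Delta_P|$ is bounded by a sum of $\polylog(n)$ such terms $|h_Q^\bx|$. Subadditivity of $t\mapsto t^{1/4}$ now gives $\E|f_P/g_P-1|^{1/4}\le n^{-\Omega(1)}$.

Consequently $\ln|f_P|-\ln|g_P|\to0$ in probability. By \eqref{eq:bloch}, $\ln|g_P|$ is a sum of $kL$ independent copies of $\ln|\cos\gamma_{l,j}|$ and at most $2k$ further terms of bounded second moment. The central limit theorem completes the proof.
\end{proof}

\section{Anti-Concentration}\label{app:anti}

In this appendix we prove Theorem \ref{th:anti} and Corollary \ref{cor:entropy}. We use the convention $0^{-s}=\infty$. The proof rests on three lemmas, the first of which concerns a single angle.

\begin{lemma}\label{le:angle}
Let $\theta\sim\mathcal N(0,\tau^2)$. There are constants $C_s=C_s(\tau)\ge1$ and $\kappa=\kappa(\tau)$ such that, for all real $y,\psi$ and all $H,\varepsilon>0$,
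\begin{align}
\E|H\cos(\theta+\psi)|^{-s}&\le C_sH^{-s}&&(0<s<1),\label{eq:a1}\\
\E|H\cos(\theta+\psi)-y|^{-s}&\le C_sH^{-s}&&(0<s<1/2),\label{eq:a2}\\
\Pr\big[|H\cos(\theta+\psi)-y|\le\varepsilon\big]&\le8\kappa\varepsilon\,|H^2-y^2|^{-1/2}.\label{eq:a3}
\end{align}
\end{lemma}

\begin{proof}
Modulo $2\pi$, the density of $\theta$ is at most a constant $\kappa$ times the uniform density. It therefore suffices to treat a uniform angle with $\kappa=1$. By scaling and symmetry we may take $\psi=0$, $H=1$ and $y\ge0$. The variable $\cos\theta$ then has density $\pi^{-1}(1-u^2)^{-1/2}\le\pi^{-1}(1-|u|)^{-1/2}$ on $(-1,1)$. Hence
\[
\Pr[|\cos\theta|\le\varepsilon]\le\varepsilon,\qquad\Pr[|\cos\theta-y|\le\varepsilon]\le\min\{1,2\sqrt\varepsilon\}.
\]
Integrating these tail bounds gives \eqref{eq:a1} and \eqref{eq:a2}.

For \eqref{eq:a3}, suppose first that $|1-y|\le2\varepsilon$. Then $8\varepsilon|1-y^2|^{-1/2}\ge4\sqrt{\varepsilon/(1+\varepsilon)}\ge\min\{1,2\sqrt\varepsilon\}$, as required. If $y>1+2\varepsilon$, the probability is zero. If $y<1-2\varepsilon$, then $1-u^2\ge(1-y^2)/4$ whenever $|u-y|\le\varepsilon$, so the probability is at most $4\varepsilon\pi^{-1}(1-y^2)^{-1/2}$.
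\end{proof}

Let $\langle Q\rangle$ denote the expectation of $Q$ in the state just before the final rotations $W$.

\begin{lemma}\label{le:negative}
For $0<s<1$ and pairwise disjoint sets of qubits $S_1,\dots,S_r$,
\[
\E\prod_{i=1}^r|\langle Z^{S_i}\rangle|^{-s}\le C_s^{\,L\sum_i|S_i|}.
\]
\end{lemma}

\begin{proof}
Run the circuit one gate at a time, and let $t_i$ be the current expectation of $Z^{S_i}$. Initially every $t_i$ equals one. A diagonal unitary changes none of them, and neither does a rotation outside $\bigcup_iS_i$. A rotation by $\theta$ of a qubit in $S_i$ changes only $t_i$, replacing it by $t_i\cos\theta+t'\sin\theta$. Here $t_i$ and $t'$ are determined by earlier angles, and $\theta$ is independent of those. The new value is a sinusoid of amplitude at least $|t_i|$. By \eqref{eq:a1}, this gate multiplies $\E\prod_i|t_i|^{-s}$ by at most $C_s$. There are $L\sum_i|S_i|$ such gates.
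\end{proof}

A \emph{monomial} in angles $\theta_1,\dots,\theta_N$ is a product containing, for each $i$, exactly one of $1$, $\cos\theta_i$ and $\sin\theta_i$. Its degree is the number of non-constant factors. For a real linear combination $F$ of monomials, let $\|F\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{le:degree}
Let the $\theta_i$ be independent with law $\mathcal N(0,\tau^2)$, let $F\ne0$ have degree at most $p$, and let $0<s<1/2$. Then
\[
\E|F|^{-s}\le2\big(C_s(8N)^s\big)^p\,\|F\|_1^{-s}.
\]
\end{lemma}

\begin{proof}
We use induction on $p$. If the non-constant monomials contribute at most $\|F\|_1/4$ to the norm, then $|F|\ge\|F\|_1/2$ everywhere and the claim holds. This includes the case $p=0$.

Otherwise there is an index $i$ for which $F=F_0+F_1\cos\theta_i+F_2\sin\theta_i$, with $F_0,F_1,F_2$ independent of $\theta_i$, and $\|F_t\|_1\ge\|F\|_1/(8N)$ for some $t\in\{1,2\}$. Averaging over $\theta_i$ with \eqref{eq:a2} gives $\E|F|^{-s}\le C_s\E|F_t|^{-s}$. Since $F_t$ has degree at most $p-1$, the induction hypothesis finishes the proof.
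\end{proof}

\begin{proof}[Proof of Theorem \ref{th:anti}]
(i) Condition on the angles of the first $L$ layers. Each $F_i=f_{O_i}-y_i$ is then a combination of monomials of degree at most $2k$ in the $2n$ final angles. The $F_i$ are conditionally independent, since they involve disjoint sets of qubits.

Up to sign, the eight coefficients in \eqref{eq:W} are distinct non-constant monomials. Hence a monomial which occurs as the coefficient of $Q$ in $W^\dagger PW$ determines both $P$ and $Q$. Every line of \eqref{eq:W} contains $Z$, so $Q=Z^{\mathrm{supp}\,P}$ always occurs. Writing $O_i=\sum_Pc_{i,P}P$, we conclude that
\[
\|F_i\|_1\ge\sum_{P\ne I}|c_{i,P}|\,|\langle Z^{\mathrm{supp}\,P}\rangle|\ge\sum_{P\ne I}c_{i,P}^2\,|\langle Z^{\mathrm{supp}\,P}\rangle| .
\]
The weights $c_{i,P}^2$ sum to one, so convexity gives $\|F_i\|_1^{-s}\le\sum_{P\ne I}c_{i,P}^2|\langle Z^{\mathrm{supp}\,P}\rangle|^{-s}$. Multiply over $i$, expand, and apply Lemma \ref{le:negative} to each term. This gives $\E\prod_i\|F_i\|_1^{-s}\le C_s^{kLr}$. By Lemma \ref{le:degree} and conditional independence,
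\[
\E\prod_{i=1}^r|F_i|^{-s}\le\Big(2\big(C_s(16n)^s\big)^{2k}C_s^{kL}\Big)^r\le(nC^{L+1})^{kr},\qquad C=32C_s^2 .
\]
On the event in the theorem the product is at least $\varepsilon^{-sr}$, and Markov's inequality gives the claim.

(ii) Condition in the same way, and let $(t_X,t_Y,t_Z)$ be the Bloch vector of qubit $j$ before $W$. By Lemma \ref{le:negative}, $t_Z\ne0$ almost surely. By \eqref{eq:W}, $f_{Z_j}$ is a sinusoid in $\beta_j$, whose amplitude $H$ satisfies
\[
H^2=t_X^2+(t_Y\sin\alpha_j+t_Z\cos\alpha_j)^2=t_X^2+\tfrac12(t_Y^2+t_Z^2)\big(1+\cos(2\alpha_j+\psi)\big)
\]
for some phase $\psi$ independent of $\alpha_j$. Apply \eqref{eq:a3} to $\beta_j$, together with $\min\{1,t\}\le t^s$. Then apply \eqref{eq:a2}, with exponent $s/2$, to the Gaussian angle $2\alpha_j$. The conditional probability that $|f_{Z_j}-y_j|\le\varepsilon$ is thus at most
\[
(8\kappa\varepsilon)^s\,\E_{\alpha_j}|H^2-y_j^2|^{-s/2}\le C'\varepsilon^s|\langle Z_j\rangle|^{-s},
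\]
where $C'$ depends only on $\tau$ and $s$. These events are conditionally independent for different $j$. Multiplying over $j\in J$ and using Lemma \ref{le:negative} gives the bound $(C'C_s^L\varepsilon^s)^{|J|}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
For (i), condition on $\gamma'$ and apply Theorem \ref{th:anti}(i) with $r=1$ and $s=1/3$. The failure probability is at most $(nC^{L+1}\varepsilon^{1/3})^k$, which is at most $n^{-A}$ for large $B$.

For the other claims take $s=1-\eta/2$ in Theorem \ref{th:anti}(ii). For large $B$ we have $C^{L+1}\varepsilon^s\le\varepsilon^{1-\eta}$. Every rounded outcome then has probability at most $\varepsilon^{(1-\eta)n}$, which is (ii). For (iii), condition on $\gamma'$ and take a union bound over the sets $J$ with $|J|\ge\eta n$. The failure probability is at most $2^n\varepsilon^{(1-\eta)\eta n}$, which is at most $n^{-n}$ for large $B$.
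\end{proof}

\section{Truncation of Pauli Propagation}\label{app:simulation}

The algorithm keeps the short histories. In the Heisenberg picture, this truncates a Pauli path by the total number of $X$ and $Y$ factors that it carries through the entanglers.

\begin{proof}[Proof of Theorem \ref{th:simulation}]
Put $\eta=\varepsilon^2\delta/2$. If $(L+1)e^{-bn/12}>\eta$, then $2^n\le((L+1)/\eta)^{12\ln2/b}$, and statevector simulation already meets the stated bound.

Otherwise let $K=\lceil6\ln(1/\eta)/(bd)\rceil$ and output $\sum_{|\bx|<K}f_P^\bx$. By Lemma \ref{le:orth} and Theorem \ref{th:tail}, the mean squared error over the graphs and the seed is at most $2\eta=\varepsilon^2\delta$. Markov's inequality gives the accuracy guarantee. Each term is computed with $\poly(n)$ operations using Lemma \ref{le:product}. The number of terms is at most
\[
(nL+1)^{K-1}\le\exp\left(\frac{6\ln(nL+1)}{bd}\,\ln\frac1\eta\right)=\eta^{-O(1)},
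\]
because $d\ge\log n$ and $L\le\poly(n)$.

Now consider the standard ensemble with $|P|=O(1)$ and $\varepsilon,\delta\ge1/\poly(n)$. For large $n$ the second case applies, and $K$ is bounded. If all degrees are at most $4\log n$, the proof of Lemma \ref{le:short}(i) generates a list of $\polylog(n)$ histories which contains every nonzero term. For each of them, only the $\polylog(n)$ qubits in $T(\bx)\cup\mathrm{supp}\,P$ need to be processed, since every other qubit contributes $\Tr\,\sigma_j=1$.

Finally, the Pauli paths of $f_P$ are the terms $\omega_Qh_Q^\bx$ in \eqref{eq:mix}, and they are pairwise orthogonal. By Lemma \ref{le:path} and \eqref{eq:W}, such a path has at most $2|P|+\sum_l|x_l+x_{l-1}|\le2|P|+2|\bx|$ sine factors. A cutoff at $2|P|+2K$ sines therefore discards only paths with $|\bx|\ge K$, and its mean squared error is again at most $\varepsilon^2\delta$.
\end{proof}

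\end{document}
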